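# Limits of the First-Order Theory for Convex n-Set Functions

Claude

*Autonomous unpublished manuscript*

On a separable finite atomless measure space, the gradient inequality is shown to imply convexity for all n-set functions of a Denjoy–Carleman class exactly when the class is quasianalytic. In particular, the unrestricted implication stated by Corley is false. For convex n-set functions whose derivatives have a concave modulus of continuity $\omega$, the least worst-case error in unconstrained minimization from $N$ evaluations at sets is also determined up to absolute constants. It is $\omega(1/N)$ for deterministic methods and $N^{-1/2}\omega(N^{-3/2})$ for randomized methods.

## 1. INTRODUCTION

Derivatives and convexity for functions of a measurable set were introduced into optimization by Morris [11]. Corley [3] carried them over to functions of $n$ sets and obtained counterparts of the Fritz John, Kuhn–Tucker, and duality theorems. Zălinescu [18] later derived much of this subject from ordinary convex analysis and warned that a number of arguments in its literature are unsound. Descent methods that work directly with sets have been developed for binary optimal control [8]. In all this work a set function is expected to behave like a function on a convex domain. Two limits to the analogy are determined here, for finite atomless measure spaces with separable $L_1$.

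The first concerns the assertion [3, Theorem 4.6] that a differentiable n-set function satisfying the gradient inequality is convex. This is false, even when the differences of each order are uniformly bounded. No priority is claimed for noticing the gap in its proof; the aim is to find how much smoothness closes it. For a logarithmically convex sequence $(M_p)$, the assertion is shown to hold for all functions whose $p$th differences obey bounds of size $B^pM_p$ if and only if $\sum M_{p-1}/M_p=\infty$. The proof uses Owen's multilinear extension [14]. It also uses the weak sequential continuity of polynomials on $L_1$, which is classical [17].

The second limit is quantitative. The necessary conditions of [3, Theorem 3.7] come from a variation supplied by Liapunov's theorem, and repeating that variation gives a version of the Frank–Wolfe method [6]. On a Hilbert ball the error $1/N$ of that method for smooth convex functions can be reduced to $1/N^2$ by Nesterov's acceleration [13]. For n-set functions it is shown that *no deterministic method improves on the repeated variation by more than an absolute constant in the worst case*, whatever the concave modulus of continuity of the derivative. Randomized methods do improve on it, and their optimal rate for unconstrained problems is found as well. For a Lipschitz derivative the two rates are $1/N$ and $1/N^2$.

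The evaluation model is that of Nemirovski and Yudin [12]. The closest lower bounds are those of Guzmán and Nemirovski [7], whose strategy of smoothing a maximum of affine functions is followed here, and their randomized counterparts in [5]. These allow evaluation anywhere in a convex domain and do not give the present deterministic bound. Indeed, in the Lipschitz case the hard functions below could be minimized deterministically at the rate $1/N^2$ if they could be evaluated at $[0,1]$-valued functions. Lower bounds for linear minimization oracles, such as [10, 15], restrict access to the feasible region. Here the feasible family is completely known and computation is unrestricted.

Section 2 fixes the notation. The range of validity of [3, Theorem 4.6] is found in Section 3. Deterministic methods are treated in Section 4, and randomized methods in Section 5.

## 2. PRELIMINARIES

Let $(X,\mathscr A,\mu)$ be atomless, with $L_1(X,\mathscr A,\mu)$ separable and $\mu(X)=1$. An element $S=(S_1,\dots,S_n)$ of $\mathscr A^n$ is identified with a subset of $\Omega=X\times\{1,\dots,n\}$. Let $\nu$ be the product of $\mu$ with the uniform probability on $\{1,\dots,n\}$. Write $\langle f,g\rangle=\int fg\,d\nu$, and let $\|\cdot\|_p$ be the norm of $L_p(\nu)$. For functions on $\Omega$ with components $g_i$ and $f_i$, put

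$$\|g\|=\Big[\frac1n\sum_{i=1}^n\Big(\int|g_i|\,d\mu\Big)^2\Big]^{1/2},\qquad \|f\|_*=\Big[\frac1n\sum_{i=1}^n\|f_i\|_\infty^2\Big]^{1/2}.$$

Then $|\langle f,g\rangle|\le\|f\|_*\|g\|$, and

$$\|g\|_1\le\|g\|\le\min\{\|g\|_2,\sqrt n\,\|g\|_1\},\qquad \|f\|_*\le\|f\|_\infty\le\sqrt n\,\|f\|_*. \tag{1}$$

The pseudometric $d(R,S)=\|\chi_R-\chi_S\|$ is that of [3], scaled to have diameter 1.

Let $K=\{g\in L_\infty(\nu):0\le g\le1\}$. Both the counterexample and the deterministic lower bound rest on the fact that the $L_1$ distance from a fixed set is *affine* on $K$:

$$\|g-\chi_T\|_1=\nu(T)+\langle 1-2\chi_T,g\rangle,\qquad g\in K. \tag{2}$$

The next two definitions restate Definitions 3.3 and 4.1 of [3].

DEFINITION 2.1. A function $F:\mathscr A^n\to\mathbb R$ is differentiable if for each $R$ there is an $f_R\in L_1(\nu)$ such that
$$F(S)=F(R)+\langle f_R,\chi_S-\chi_R\rangle+o(d(R,S)).$$

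DEFINITION 2.2. A Morris sequence for $R,S\in\mathscr A^n$ and $\lambda\in[0,1]$ is a sequence with $R\cap S\subset T_k\subset R\cup S$ and $\chi_{T_k}\to\lambda\chi_R+(1-\lambda)\chi_S$ in the weak* topology. The function $F$ is convex if every Morris sequence satisfies
$$\limsup_{k\to\infty}F(T_k)\le\lambda F(R)+(1-\lambda)F(S).$$

By [3, Theorem 4.5], a differentiable convex function satisfies the gradient inequality

$$F(S)\ge F(R)+\langle f_R,\chi_S-\chi_R\rangle\qquad\text{for all }R,S\in\mathscr A^n. \tag{3}$$

EXAMPLE 2.3. Let $u:\mathbb R^q\to\mathbb R$ be convex and continuously differentiable. Let $a_j(S)=\langle h_j,\chi_S\rangle+c_j$, where $h_j\in L_\infty(\nu)$ and $c_j\in\mathbb R$. Then $F=u(a_1,\dots,a_q)$ is convex and differentiable, with derivative $\sum_j(\partial_ju)h_j$.

Liapunov's theorem [16] states that a finite-dimensional atomless vector measure has compact convex range. It yields the variation used in [3].

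LEMMA 2.4. *Let $R,S\in\mathscr A^n$, $\alpha\in[0,1]$, and $h_1,\dots,h_q\in L_1(\nu)$. There is a set $T$ with $R\cap S\subset T\subset R\cup S$, $d(R,T)=\alpha\,d(R,S)$, and*
$$\langle h_j,\chi_T-\chi_R\rangle=\alpha\langle h_j,\chi_S-\chi_R\rangle,\qquad j=1,\dots,q.$$

*Proof.* Consider the functions $h_j(\chi_S-\chi_R)$ and the characteristic functions of the $n$ copies of $X$. Choose $E\subset R\Delta S$ over which each of them has $\alpha$ times its integral over $R\Delta S$. Take $T=R\Delta E$. ∎

## 3. CONVEXITY AND THE GRADIENT INEQUALITY

The converse of [3, Theorem 4.5] is first shown to fail.

EXAMPLE 3.1. Let $A_1,A_2,\dots\subset X$ be independent sets of measure $1/2$, and put $T_k=(A_k,\dots,A_k)$. The bounded functions $2\chi_{T_k}-1$ are orthonormal, so $\chi_{T_k}\to1/2$ weak*. Thus $(T_k)$ is a Morris sequence for $\Omega$, $\varnothing$, and $\lambda=1/2$. Moreover $\nu(T_k\Delta T_l)=1/2$ for $k\ne l$.

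Let $\phi$ be a continuously differentiable convex function on $\mathbb R$ with $\phi(0)>0$ and $\phi=0$ on $[1/5,\infty)$. Define

$$\hat F(g)=\sum_{k=1}^\infty\phi(\|g-\chi_{T_k}\|_1),\quad g\in K,\qquad\qquad F(S)=\hat F(\chi_S). \tag{4}$$

On any open $L_1$ ball of radius $1/20$ in $K$, all but at most one of the terms vanish identically, by the triangle inequality. By (2), each term defines a function of the kind in Example 2.3. Hence $F$ is differentiable, and it satisfies (3) because every term does. However,
$$F(\Omega)=F(\varnothing)=0,\qquad F(T_k)=\phi(0)>0\quad\text{for all }k.$$
Therefore $F$ is not convex.

The faulty step in [3] is the passage from (15) to (16) there, in which a weak* convergent sequence is paired with derivatives that vary with $k$. In the example, $\langle f_{T_k},\chi_{T_k}-1/2\rangle=-\phi'(0)/2>0$ for every $k$.

Smoothness will be measured by the differences $D_EF(S)=F(S\Delta E)-F(S)$. Let $M=(M_p)$ be a positive sequence with $M_0=1$ and $M_p^2\le M_{p-1}M_{p+1}$.

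DEFINITION 3.2. The class $C\{M\}$ consists of the differentiable n-set functions $F$ for which there is a constant $B$ such that

$$|D_{E_1}\cdots D_{E_p}F(S)|\le B^pM_p\,\nu(E_1)\cdots\nu(E_p) \tag{5}$$

for all $p\ge1$, all $S$, and all pairwise disjoint $E_1,\dots,E_p$. The sequence $M$ is quasianalytic if $\sum_{p\ge1}M_{p-1}/M_p=\infty$.

The following form of the Denjoy–Carleman theorem is contained in [9, Section 1.3].

LEMMA 3.3. *If $M$ is quasianalytic, a function $\zeta\in C^\infty[0,1]$ satisfying $|\zeta^{(p)}|\le C^{p+1}M_p$ and $\zeta^{(p)}(0)=0$ for all $p\ge0$ is identically zero. If $M$ is not quasianalytic, there is a nonnegative $b\in C^\infty(\mathbb R)$, supported in $[0,1/5]$ and with integral 1, such that $|b^{(p)}|\le C^{p+1}M_p$ for some $C$ and all $p\ge0$.*

THEOREM 3.4. *The following are equivalent.*

(a) *$M$ is quasianalytic.*

(b) *For every $F\in C\{M\}$, one has $F(T_k)-F(T_k')\to0$ whenever $\chi_{T_k}-\chi_{T_k'}\to0$ weak\*.*

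(c) *Every $F\in C\{M\}$ that satisfies* (3) *is convex.*

*Proof.* Assume (a), and suppose that (b) fails for $F$. After passing to a subsequence, $|F(T_k)-F(T'_k)|\ge\varepsilon>0$, and $\chi_{T_k}$ and $\chi_{T'_k}$ have a common weak* limit $g$.

Let $\mathscr P_l$ be the finite partition generated by $T_1,T_1',\dots,T_l,T_l'$, with null cells discarded. Define $\kappa_{p,l}$ on $\Omega^p$ as follows. On a product $C_1\times\dots\times C_p$ of distinct cells it equals
$$\frac{D_{C_1}\cdots D_{C_p}F(\varnothing)}{\nu(C_1)\cdots\nu(C_p)},$$
and elsewhere it is zero. By (5), $|\kappa_{p,l}|\le B^pM_p$. Along a subsequence of the indices $l$, therefore, $\kappa_{p,l}$ has a weak* limit $\kappa_p\in L_\infty(\nu^p)$ for every $p\ge1$.

Let $T$ be a union of cells of $\mathscr P_l$. Form a random set $U_t$ by retaining each cell of $T$ independently with probability $t$, and put $P_{T,l}(t)=\mathbb E\,F(U_t)$. The expectation is affine in the retention probability of each separate cell. Consequently
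$$P_{T,l}^{(p)}(t)=\sum\mathbb E\,D_{C_1}\cdots D_{C_p}F\big(U_t\setminus(C_1\cup\dots\cup C_p)\big),$$
where the sum is over ordered $p$-tuples of distinct cells of $T$. It follows that $P_{T,l}(0)=F(\varnothing)$, that $P_{T,l}(1)=F(T)$, and that for $p\ge1$

$$|P_{T,l}^{(p)}|\le B^pM_p\ \text{ on }[0,1],\qquad P_{T,l}^{(p)}(0)=\int_{T^p}\kappa_{p,l}\,d\nu^p. \tag{6}$$

For each $k$ choose $l_k\ge k$ in the subsequence so that
$$\Big|\int_{T^p}(\kappa_{p,l_k}-\kappa_p)\,d\nu^p\Big|\le\frac1k\qquad\text{for }1\le p\le k,\quad T\in\{T_k,T'_k\}.$$
Set $\zeta_k=P_{T_k,l_k}-P_{T'_k,l_k}$. Products of functions of one variable span a dense subspace of $L_1(\nu^p)$. Hence the integrals of $\kappa_p$ over $T_k^p$ and over $(T'_k)^p$ both tend to $\int\kappa_p\,g^{\otimes p}\,d\nu^p$. Thus $\zeta_k^{(p)}(0)\to0$ for every $p\ge1$, while $\zeta_k(0)=0$.

By (6) and the Arzelà–Ascoli theorem, a subsequence of $(\zeta_k)$ converges in $C^\infty[0,1]$. Its limit $\zeta$ vanishes identically by Lemma 3.3. This contradicts $|\zeta(1)|\ge\varepsilon$, and (b) is proved.

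Next assume (b), and let $F\in C\{M\}$ satisfy (3). A uniform bound on the remainder is needed. Split $R\Delta S$ into $q$ sets $E_i$ of equal measure. Then
$$F(S)-F(R)=\sum_{i=1}^qD_{E_i}F\big(R\Delta(E_1\cup\dots\cup E_{i-1})\big).$$
By (5), the $i$th term differs from $D_{E_i}F(R)$ by at most $B^2M_2\,\nu(E_i)\,\nu(R\Delta S)$. As $q\to\infty$, the sum $\sum_iD_{E_i}F(R)$ tends to $\langle f_R,\chi_S-\chi_R\rangle$, by differentiability at $R$. Therefore

$$F(S)\le F(R)+\langle f_R,\chi_S-\chi_R\rangle+B^2M_2\,d(R,S)^2. \tag{7}$$

Let $(T_k)$ be a Morris sequence for $R,S,\lambda$. Interchanging $R$ and $S$ if necessary, suppose that $\lambda>0$. Let $(h_j)$ be dense in $L_1(\nu)$. For fixed $k$ put $\alpha=1-\lambda^{1/k}$ and $U_0=R$. Obtain $U_{i+1}$ by applying Lemma 2.4 to the sets $U_i,S$ and the functions $f_{U_i},h_1,\dots,h_k$. From (7) and (3),
$$F(U_{i+1})\le(1-\alpha)F(U_i)+\alpha F(S)+B^2M_2\alpha^2.$$
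Since $(1-\alpha)^k=\lambda$, the set $T'_k=U_k$ satisfies
$$F(T'_k)\le\lambda F(R)+(1-\lambda)F(S)+B^2M_2k\alpha^2,$$
$$\langle h_j,\chi_{T'_k}\rangle=\langle h_j,\lambda\chi_R+(1-\lambda)\chi_S\rangle,\qquad j\le k.$$
Now $k\alpha^2\le(\log\lambda)^2/k\to0$, and $\chi_{T_k}-\chi_{T'_k}\to0$ weak*. So (b) gives the inequality of Definition 2.2, and (c) follows.

Finally, suppose that (a) fails. With $b$ as in Lemma 3.3, use
$$\phi(t)=\int_t^\infty(s-t)b(s)\,ds$$
in Example 3.1. Here $|\phi'|\le1$ and $\phi''=b$. Since $M_{p-2}\le M_p/M_1^2$, there is a $B$ with $|\phi^{(p)}|\le B^pM_p$ for all $p\ge1$. For disjoint $E_1,\dots,E_p$,
$$D_{E_1}\cdots D_{E_p}F(S)=\int_{[0,1]^p}\frac{\partial^p}{\partial t_1\cdots\partial t_p}\hat F\Big(\chi_S+\sum_it_i(\chi_{S\Delta E_i}-\chi_S)\Big)\,dt.$$
Locally at most one term of (4) is present. By (2), the integrand is therefore bounded in absolute value by $\sup|\phi^{(p)}|\prod_i\nu(E_i)$. Thus $F\in C\{M\}$, and (c) fails. ∎

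For example, when $M_p=\prod_{j\le p}j\log^s(j+1)$ with $s\ge0$, the assertion of [3, Theorem 4.6] is valid on $C\{M\}$ exactly for $s\le1$. It fails in every Gevrey class $M_p=(p!)^s$ with $s>1$.

## 4. DETERMINISTIC METHODS

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing, with $\omega(0)=0$ and $\omega\not\equiv0$. Then $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. Let $\mathscr F_\omega$ be the class of differentiable convex n-set functions satisfying
$$\|f_R-f_S\|_*\le\omega(d(R,S))\qquad\text{for all }R,S.$$
Applying (3) at both $R$ and $S$ gives, for $F\in\mathscr F_\omega$,

$$0\le F(S)-F(R)-\langle f_R,\chi_S-\chi_R\rangle\le d(R,S)\,\omega(d(R,S)). \tag{8}$$

In particular, $F$ is bounded.

DEFINITION 4.1. A deterministic method with $N\ge1$ evaluations selects $T_1,\dots,T_N\in\mathscr A^n$ in turn, receives $F(T_j)$ and the whole function $f_{T_j}$ after each selection, and returns a set $T_{N+1}$. Each set is an arbitrary function of the preceding answers. The error is $F(T_{N+1})-\inf F$.

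A randomized method is a deterministic method depending on a random parameter whose law does not depend on $F$. Its error is required to be measurable in that parameter for each $F$.

The infimum over deterministic methods of the worst error on $\mathscr F_\omega$ is denoted by $e_N^{\rm det}$. The infimum over randomized methods of the worst expected error is denoted by $e_N^{\rm ran}$.

Both lower bounds use a smooth substitute for the maximum that gives priority to earlier arguments. Its smoothness does not deteriorate with the number of arguments.

LEMMA 4.2. *For each $\rho>0$ there are continuously differentiable convex functions $\Phi_q:\mathbb R^q\to\mathbb R$, $q\ge1$, with the following properties.*

(i) $\max_j[a_j-(j-1)\rho]\le\Phi_q(a)\le\max_ja_j$.

(ii) *$\nabla\Phi_q(a)$ is a probability vector, and*
$$\|\nabla\Phi_q(a)-\nabla\Phi_q(b)\|_{\ell_1}\le\min\{2,\;4\|a-b\|_{\ell_\infty}/\rho\}.$$

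(iii) *If $a_j\ge a_l$ for all $l>j$, then $\Phi_q(a)=\Phi_j(a_1,\dots,a_j)$ and $\nabla\Phi_q(a)=(\nabla\Phi_j(a_1,\dots,a_j),0,\dots,0)$.*

*Proof.* Let $\psi(t)=0$ for $t\le0$, and $\psi(t)=t-\rho(1-e^{-t/\rho})$ for $t>0$. Writing $a'=(a_2,\dots,a_q)$, define
$$\Phi_1(a_1)=a_1,\qquad \Phi_q(a)=a_1+\psi(\Phi_{q-1}(a')-a_1).$$
The function $x+\psi(y-x)$ is convex and is nondecreasing in $y$, so each $\Phi_q$ is convex. Property (i) follows by induction from $\max\{0,t-\rho\}\le\psi(t)\le\max\{0,t\}$.

With $\theta(a)=\psi'(\Phi_{q-1}(a')-a_1)\in[0,1)$,
$$\nabla\Phi_q(a)=\big(1-\theta(a),\ \theta(a)\nabla\Phi_{q-1}(a')\big).$$
By induction this is a probability vector, so every $\Phi_q$ is 1-Lipschitz for the $\ell_\infty$ norm. Let $r=\|a-b\|_{\ell_\infty}$, and label the points so that $\theta(a)\le\theta(b)$. The two arguments of $\psi'$ differ by at most $2r$, and $1-\psi'(t)=\exp(-\max\{t,0\}/\rho)$. Hence
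$$\theta(b)-\theta(a)\le(1-\theta(a))(1-e^{-2r/\rho})\le2(1-\theta(a))\,r/\rho.$$
The induction hypothesis now gives
$$\|\nabla\Phi_q(a)-\nabla\Phi_q(b)\|_{\ell_1}\le2(\theta(b)-\theta(a))+\theta(a)\,4r/\rho\le4r/\rho,$$
which proves (ii).

For $j=1$, property (iii) holds because $\Phi_{q-1}(a')\le a_1$, and $\psi=\psi'=0$ on $(-\infty,0]$. The recursion then gives it for every $j$. ∎

Suppose that $a_j(S)=\langle h_j,\chi_S\rangle+c_j$ with $|h_j|\le1$, and put

$$F_q(S)=\gamma\,\Phi_q(a_1(S),\dots,a_q(S)),\qquad\gamma=\tfrac12\,\omega(\rho/2). \tag{9}$$

By Example 2.3, $F_q$ is convex and differentiable. By (1) and (ii), its derivatives at sets a distance $t$ apart differ in $\|\cdot\|_*$ by at most
$$\omega(\rho/2)\min\{1,2t/\rho\}\le\omega(t).$$
Thus $F_q\in\mathscr F_\omega$.

THEOREM 4.3. *For all $n$, $N$, and $\omega$,*
$$e_N^{\rm det}\ge\tfrac1{64}\,\omega(1/N).$$

*Proof.* Fix a method, and take $\rho=1/(4N)$. When the method selects $T_j$, define
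$$a_j(S)=-\nu(S\Delta T_j),$$
which has the required form by (2). Answer with the value and derivative of $F_j$ at $T_j$. Define $a_{N+1}$ in the same way from the returned set, and let $F=F_{N+1}$.

For $l>j$ one has $a_j(T_j)=0\ge a_l(T_j)$. By (iii), all the answers given are the true answers for $F$. By (i),
$$F(T_{N+1})\ge-\gamma N\rho=-\gamma/4.$$
Choose $S^\circ$ to contain exactly half the measure of each cell of the partition generated by $T_1,\dots,T_{N+1}$. Then $a_j(S^\circ)=-1/2$ for every $j$, so $F(S^\circ)\le-\gamma/2$. The error is therefore at least
$$\frac\gamma4=\frac18\,\omega\Big(\frac1{8N}\Big)\ge\frac1{64}\,\omega(1/N).\qquad∎$$

In the absence of constraints, the necessary condition of [3, Theorem 3.7] says that $\langle f_T,\chi_S-\chi_T\rangle\ge0$ for all $S$. Neither this condition nor the optimal value can be approximated at a better rate.

COROLLARY 4.4. *For every deterministic method with $N$ evaluations there are $F\in\mathscr F_\omega$ and $S\in\mathscr A^n$ such that the returned set $T$ satisfies*
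$$\langle f_T,\chi_S-\chi_T\rangle\le-\tfrac1{64}\,\omega(1/N).$$
*Every deterministic estimate of $\inf F$ from $N$ evaluations is in error by at least $\omega(1/N)/128$ for some $F\in\mathscr F_\omega$.*

*Proof.* For the first statement, apply (3) to $T_{N+1}$ and $S^\circ$. For the second, replace $a_{N+1}$ by the constant 0. By (iii) the resulting function gives the same $N$ answers as $F$, and by (i) its infimum is at least $-\gamma/4$. The infimum of $F$ is at most $-\gamma/2$. ∎

The bound is attained, up to a constant, by the variation of Lemma 2.4. This remains so for the constrained problem of [3],

$$\text{minimize }F(S)\quad\text{subject to}\quad G_j(S)\le0,\quad j=1,\dots,m, \tag{10}$$

when an evaluation returns the values and derivatives of all $m+1$ functions. The estimate is the usual one for the Frank–Wolfe method [6, 10].

THEOREM 4.5. *There is a deterministic method with $N$ evaluations such that, whenever $F,G_1,\dots,G_m\in\mathscr F_\omega$ and* (10) *is feasible with infimum $v$,*
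$$\max\{F(T_{N+1})-v,\ G_1(T_{N+1}),\dots,G_m(T_{N+1})\}\le4\,\omega(1/N).$$
*In particular, $e_N^{\rm det}\le4\,\omega(1/N)$.*

*Proof.* Start from any $T_1$. Given $T_k$, choose $\hat S$ to minimize $\langle f_{T_k},\chi_S\rangle$ subject to
$$G_j(T_k)+\langle g^j_{T_k},\chi_S-\chi_{T_k}\rangle\le0,\qquad j=1,\dots,m,$$
where $g^j$ is the derivative of $G_j$. By (3), every set feasible for (10) satisfies these inequalities. The minimum exists by the compactness in Liapunov's theorem, and (3) also gives
$$F(T_k)+\langle f_{T_k},\chi_{\hat S}-\chi_{T_k}\rangle\le v.$$

Obtain $T_{k+1}$ by applying Lemma 2.4 to $T_k$, $\hat S$, and the $m+1$ derivatives, with $\alpha=2/(k+1)$. If $H$ is any of $F-v,G_1,\dots,G_m$, then (8) gives
$$H(T_{k+1})\le(1-\alpha)H(T_k)+\alpha\,\omega(\alpha).$$
Equivalently,
$$k(k+1)H(T_{k+1})\le(k-1)k\,H(T_k)+2k\,\omega\Big(\frac2{k+1}\Big).$$
For $k\le N$, concavity gives $k\,\omega(2/(k+1))\le(N+1)\,\omega(2/(N+1))$. Summation over $k$ yields
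$$H(T_{N+1})\le2\,\omega\Big(\frac2{N+1}\Big)\le4\,\omega(1/N).\qquad∎$$

## 5. RANDOMIZED METHODS

Random sets can substitute for the fractional points that a deterministic method lacks. Let $J$ be a multiple of $n$. Partition $\Omega$ into cells $C_1,\dots,C_J$ of measure $1/J$, each lying in one copy of $X$. For $g\in K$ and $u$ uniformly distributed on $(0,1)^J$, define
$$T(g,u)=\bigcup_{c=1}^J\{\xi\in C_c:g(\xi)>u_c\}.$$
The map $(g,u)\mapsto\chi_{T(g,u)}$ is Borel for the $L_1$ metric, being a pointwise limit of continuous maps. For $F\in\mathscr F_\omega$ put
$$\bar F(g)=\mathbb E\,F(T(g,u)),\qquad\bar f(g)=\mathbb E\,f_{T(g,u)}.$$
Observe that $\bar F(\chi_S)=F(S)$.

LEMMA 5.1. *Let $F\in\mathscr F_\omega$, $r>0$, and*
$$L=3\omega(r)/r,\qquad\delta=r\,\omega(r)/2,\qquad\sigma=2n\,\omega(J^{-1/2}).$$
*Then for all $g,g'\in K$,*

$$\mathbb E\,\|f_{T(g,u)}-\bar f(g)\|_1\le\sigma, \tag{11}$$

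$$-\sigma\le\bar F(g')-\bar F(g)-\langle\bar f(g),g'-g\rangle\le\frac L2\|g'-g\|_2^2+\delta+\frac{Ln}{2J}+\sigma. \tag{12}$$

*Proof.* Choose representatives of $f_S$ for $S$ in a countable dense family, discard one null set, and extend by continuity in $S$. In view of (1), this gives jointly measurable representatives with
$$|f_R(\xi)-f_S(\xi)|\le\sqrt n\,\omega(d(R,S))\qquad\text{for all }R,S,\xi.$$
Fix $\xi$. Put $s=J^{-1/2}$ and $\Lambda=\sqrt n\,\omega(s)/s$, and define
$$\ell(S)=\inf_R\,[f_R(\xi)+\Lambda\,d(R,S)].$$
This function is $\Lambda$-Lipschitz. Since $\omega(t)\le\omega(s)(1+t/s)$, it satisfies $0\le f_S(\xi)-\ell(S)\le\sqrt n\,\omega(s)$.

A change in one coordinate of $u$ moves $T(g,u)$ by at most $\sqrt n/J$. By the Efron–Stein inequality [2, Chapter 3], a function of independent variables that changes by at most $\beta_c$ when the $c$th variable is changed has variance at most $\sum_c\beta_c^2$. So $\ell(T(g,u))$ has standard deviation at most $\Lambda\sqrt{n/J}=n\,\omega(s)$. The standard deviation of $f_{T(g,u)}(\xi)$ is then at most $\sigma$. Integration over $\xi$ gives (11).

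Let $T=T(g,u)$ and $T'=T(g',u)$, with the same $u$. Since $\mathbb E(\chi_{T'}-\chi_T)=g'-g$ and $|\chi_{T'}-\chi_T|\le1$, it follows from (11) that
$$\big|\mathbb E\langle f_T,\chi_{T'}-\chi_T\rangle-\langle\bar f(g),g'-g\rangle\big|\le\sigma.$$
The $\mu$-measure of the $i$th component of $T\Delta T'$ is a sum of $J/n$ independent variables with values in $[0,n/J]$. Its mean is $\int|g_i'-g_i|\,d\mu$, and its variance is at most $n/J$. Hence
$$\mathbb E\,d(T,T')^2\le\|g'-g\|_2^2+n/J.$$
Finally,
$$t\,\omega(t)\le\omega(r)(t+t^2/r)\le Lt^2/2+\delta.$$
Applying (8) to $T,T'$ and taking expectations gives (12). ∎

An accelerated scheme can now be applied to $\bar F$. The form used is that of [1], with the treatment of inexact derivatives from [4].

THEOREM 5.2. *For all $n$, $N$, and $\omega$,*
$$e_N^{\rm ran}\le2N^{-1/2}\omega(N^{-3/2}).$$

*Proof.* Take $r=N^{-3/2}$ in Lemma 5.1, and let $u^1,\dots,u^{N+1}$ be independent copies of $u$. Start with $x_1=z_1=1/2$. For $k=1,\dots,N$, put $\theta_k=2/(k+1)$ and
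$$y_k=(1-\theta_k)x_k+\theta_kz_k,\qquad w_k=f_{T(y_k,u^k)},$$
$$z_{k+1}=\min\Big\{1,\max\Big\{0,\,z_k-\frac k{2L}w_k\Big\}\Big\},\qquad x_{k+1}=(1-\theta_k)x_k+\theta_kz_{k+1}.$$
Return $T(x_{N+1},u^{N+1})$. This uses $N$ evaluations, all at sets.

Let $\varepsilon_k=\|w_k-\bar f(y_k)\|_1$. Since $u^k$ is independent of $y_k$, (11) gives $\mathbb E\,\varepsilon_k\le\sigma$. With $g=y_k$, the inequalities (12) remain valid when $\bar f(y_k)$ is replaced by $w_k$ and $\sigma$ by $\sigma+\varepsilon_k$.

Fix $S\in\mathscr A^n$, and write $b_k=\|\chi_S-z_k\|_2^2$. At each point of $\Omega$, the value of $z_{k+1}$ minimizes $w_kz+(L/k)(z-z_k)^2$ over $z\in[0,1]$. Therefore

$$\langle w_k,z_{k+1}\rangle+\frac Lk\|z_{k+1}-z_k\|_2^2\le\langle w_k,\chi_S\rangle+\frac Lk(b_k-b_{k+1}). \tag{13}$$

Note that $x_{k+1}-y_k=\theta_k(z_{k+1}-z_k)$ and $\theta_k/2\le1/k$. The upper inequality in (12) thus gives
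$$\begin{aligned}\bar F(x_{k+1})\le{}&(1-\theta_k)\big[\bar F(y_k)+\langle w_k,x_k-y_k\rangle\big]\\&+\theta_k\Big[\bar F(y_k)+\langle w_k,z_{k+1}-y_k\rangle+\frac Lk\|z_{k+1}-z_k\|_2^2\Big]+\delta+\frac{Ln}{2J}+\sigma+\varepsilon_k.\end{aligned}$$
Apply (13), and then the lower inequality in (12) with $g'=x_k$ and with $g'=\chi_S$. For $\Gamma_k=\bar F(x_k)-F(S)$ the result is
$$k(k+1)\Gamma_{k+1}\le(k-1)k\,\Gamma_k+2L(b_k-b_{k+1})+k(k+1)\Big(\delta+\frac{Ln}{2J}+2\sigma+2\varepsilon_k\Big).$$
Since $b_1=1/4$, summing and taking expectations yields
$$\mathbb E\,\Gamma_{N+1}\le\frac L{2N^2}+N\delta+N\Big(\frac{Ln}{2J}+4\sigma\Big).$$
The first two terms add up to $2N^{-1/2}\omega(N^{-3/2})$. The last does not depend on $F$ or $S$, and it tends to zero as $J\to\infty$. As $S$ is arbitrary, the theorem follows. ∎

The matching lower bound hides the directions $h_j$ by means of random signs, as in [5].

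THEOREM 5.3. *For all $n$, $N$, and $\omega$,*
$$e_N^{\rm ran}\ge\tfrac1{400}N^{-1/2}\omega(N^{-3/2}).$$

*Proof.* Let $q=N+1$, $\rho=N^{-3/2}/10$, and $\tau>0$. Let $h_1,\dots,h_q$ be constant on each of the $J$ cells, with independent uniform values $\pm1$. Use
$$a_j(S)=\langle h_j,\chi_S\rangle-2(j-1)\tau$$
in (9), and put $F=F_q$. This is a random element of a finite subset of $\mathscr F_\omega$. By Fubini's theorem, it suffices to bound from below the mean error of each deterministic method.

Run such a method, answering its $j$th request with the data of $F_j$. The set $T_j$ then depends only on $h_1,\dots,h_{j-1}$. For $l\ge j$, therefore, $\mathbb E\langle h_l,\chi_{T_j}\rangle^2\le1/J$. Except with probability at most $q^2/(J\tau^2)$,

$$|\langle h_l,\chi_{T_j}\rangle|\le\tau,\qquad1\le j\le l\le q. \tag{14}$$

When (14) holds, $a_j(T_j)\ge a_l(T_j)$ for $l>j$. By Lemma 4.2(iii), the run is then the true run on $F$. By Lemma 4.2(i),
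$$F(T_q)\ge-\gamma\,[N\rho+(2N+1)\tau].$$

Let $S^\circ=\{h_1+\dots+h_q<0\}$, and let $Z$ be a sum of $q$ independent signs. Each $\langle h_j,\chi_{S^\circ}\rangle$ is an average of $J$ independent variables that are bounded by 1 and, by symmetry, have mean $-\mathbb E|Z|/(2q)$. From $\mathbb EZ^2=q$, $\mathbb EZ^4\le3q^2$, and Hölder's inequality,
$$\frac{\mathbb E|Z|}{2q}\ge\frac1{\sqrt{12q}}>\frac1{5\sqrt N}.$$
Except with probability at most $q/(J\tau^2)$, Chebyshev's inequality and Lemma 4.2(i) therefore give
$$F(S^\circ)\le\gamma\Big[\tau-\frac1{5\sqrt N}\Big].$$

Outside the two exceptional events, the error is at least $\gamma[1/(10\sqrt N)-(2N+2)\tau]$. On those events it is nonnegative. Let $J\to\infty$ and then $\tau\to0$. Since
$$\gamma=\tfrac12\,\omega(N^{-3/2}/20)\ge\tfrac1{40}\,\omega(N^{-3/2}),$$
the stated bound results. ∎

Theorems 4.3, 4.5, 5.2, and 5.3 together give the following.

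COROLLARY 5.4. *Up to absolute constants,*
$$e_N^{\rm det}\asymp\omega(1/N),\qquad e_N^{\rm ran}\asymp N^{-1/2}\omega(N^{-3/2}).$$
*For every $\omega$ one has $e_N^{\rm det}\ge(\sqrt N/128)\,e_N^{\rm ran}$. For $\omega(t)=t^\beta$ with $0<\beta\le1$, the two rates are $N^{-\beta}$ and $N^{-(1+3\beta)/2}$.*

## 6. REMARKS

Uniformity of the estimates cannot be dispensed with in either part of the paper. With the sets $T_k$ of Example 3.1, the series
$$\sum_k\big(2\langle2\chi_{T_k}-1,g\rangle\big)^{2k}$$
converges locally uniformly on complex $L_1(\nu)$, because $\langle2\chi_{T_k}-1,g\rangle\to0$ for each $g$. Its restriction to sets satisfies (3), vanishes at $\varnothing$ and $\Omega$, and equals 1 at every $T_k$. Thus analyticity at every point, without the bounds (5), does not rescue [3, Theorem 4.6].

Similarly, take $\gamma=1$ and let $\rho\to0$ in the proof of Theorem 4.3. For differentiable convex functions with $\|f_S\|_\infty\le1$ but no prescribed modulus, the worst-case deterministic error is then at least $1/2$ for every $N$.

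The optimality and duality theorems of [3] do not use its Theorem 4.6 and are not affected by Example 3.1. The lower bounds obtained here also hold for (10), since the constraints $G_j\equiv-1$ may be added. The randomized upper bound, however, has been proved only for $m=0$. Whether it holds for (10) with a constant independent of the constraints is left open.
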